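# Sample-Optimal Tomography of Pure Quantum States under Bounded Cumulative Disturbance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a learner that receives copies of an unknown pure state in dimension $d$, one at a time, and must release each copy before the next one arrives. The learner has only classical memory. We determine, up to absolute constants, the least cumulative disturbance of the released copies under a prescribed schedule of estimation errors. In particular, the order-optimal infidelity $O(d/T)$ can be attained from $T$ copies with total disturbance $O(d)$, independent of $T$, and $\Omega(d)$ is necessary however many copies are available. Earlier work treated projective measurements, for which the best guarantee is $O(d^2\log T)$.

## I. Introduction

We study sequential tomography of a pure state $\psi\in\mathbb C^d$ when the measured copies are still needed afterwards. The learner may apply any quantum instrument to the current copy, chosen in light of all earlier outcomes. It then passes the copy on.

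The first measure of performance is accuracy. From $t$ copies, the least achievable worst-case expected infidelity is $(d-1)/(t+d)$, even with joint measurements [6], [7]. We call a protocol sample-optimal if it attains this order.

The second measure is the *cumulative disturbance*, the sum of the infidelities of the released copies. It equals the expected number of copies that would fail a later test for $\psi$. Lumbreras, Terekhov and Tomamichel [2] asked how small it can be in sample-optimal tomography. Their work and its successors [3], [4] use two-outcome projective measurements, and all of their bounds grow with the number of copies. To our knowledge, the question has remained open for general instruments, even for qubits.

### A. Main Results

Suppose that the estimate after $t$ copies must have expected infidelity at most $\varepsilon(t)$, for every $t$. Assume that $\varepsilon$ is nonincreasing, reaches $1/5$, and stays a fixed constant factor above the optimal rate. We show that the least possible cumulative disturbance is of order

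$$H(\varepsilon):=\sum_{t\ge d}\frac{d^2}{t^2\,\varepsilon(t)}. \tag{1}$$

The implied constants are absolute. With $C_0$ an absolute constant, evaluating (1) gives three consequences.

1. **One deadline.** Infidelity $\varepsilon_0$ at time $T$ costs $\Theta(d)$ whenever $C_0d/T\le\varepsilon_0\le1/5$. Sample-optimal tomography is therefore no more damaging, in order, than a crude estimate.
2. **A deadline in every round.** Infidelity $Kd/t$ at all $t\le T$ costs $\Theta\big(d+\frac dK\log\frac{T}{Kd}\big)$, for $K\ge C_0$ and $T\ge5Kd$.
3. **An infinite stream.** The disturbance can be finite if and only if $\sum_t1/(t^2\varepsilon(t))$ converges. The rate $C_0\frac dt\log^2(3+t/d)$ costs $\Theta(d)$ in total, while the rate $C_0\frac dt\log(3+t/d)$ forces infinite disturbance.

The upper bound is attained by an algorithm that we call Residual Extraction with Adaptive Damping (READ). Its design comes from the CEAL algorithm of Salgia, Gabay, Zhao and Cohen [1] for federated convex optimization. CEAL holds its query point fixed until the residual error is resolved to constant relative accuracy, transmits that residual at its own scale, and moves after a norm test. A residual of squared size $s$ costs about $s$ per sample and takes about $1/s$ samples to resolve. Every scale thus costs the same, and the total is logarithmic.

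READ applies this accounting to an instrument that extracts a fraction $\gamma$ of the residual from each copy. Resolving a scale now takes about $d/(\gamma s)$ copies, and each is disturbed by at most $\gamma^2s+\gamma s^2$. A scale therefore costs about $d(\gamma+s)$, which can be made summable.

The converse has two parts. An entropy argument shows that the first rough estimate already costs $\Omega(d)$. A Fisher information argument accounts for the deadlines.

### B. Related Work

The closest results concern the multi-armed quantum bandit [5]. There the learner measures $\{\phi_t\phi_t^\dagger,\,I-\phi_t\phi_t^\dagger\}$ and incurs regret $\sum_t(1-|\langle\phi_t,\psi\rangle|^2)$. The disturbance is at most twice the regret. Polylogarithmic regret was obtained for qubits in [2]. Lumbreras and Tomamichel [3] obtained regret $O(d^3\log^2T)$ with infidelity $O(d^3\log T/t)$. Senge [4] reports that the optimal regret is $\Theta(d^2\log T)$ for $d^3\le T\le2^{10^{50}}$.

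The $\Omega(d\log(T/d))$ lower bound of [2] concerns the classical guesses $\phi_t$. By [6], [7], the same bound holds for the disturbance of any protocol that measures each copy and prepares a replacement. READ avoids it because the released state is not determined by the classical record.

Trade-offs between information and disturbance are known for one copy [8], [9] and for a jointly measured ensemble [10]. Gentle tomography [11], [12] needs joint access to the copies. The locally gentle measurements of [13] must disturb every input state little, whereas we charge only for damage to the true state.

Several of our tools are standard. We use adaptive measurement around a preliminary estimate [14], the counting and heterodyne readouts of amplitude damping [15], tomography in random bases [16], and a van Trees argument [17]. The use of auxiliary observations to steer a posterior is in the spirit of stochastic localization [18].

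## II. Problem Formulation

Let $d\ge2$, and let $\psi\in\mathbb C^d$ be an unknown unit vector. We write $\langle a,b\rangle=a^\dagger b$. The infidelity of a unit vector $\phi$ is $s(\phi)=1-|\langle\phi,\psi\rangle|^2$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Logarithms are natural.

In round $t=1,2,\dots$, the learner uses its past outcomes and a random seed to choose an *instrument*. This is a finite family of nonzero $d\times d$ matrices $K_x$ with $\sum_xK_x^\dagger K_x=I$. The learner observes $x$ with probability $q_x=\|K_x\psi\|^2$, releases the state $K_x\psi/\sqrt{q_x}$, and reports a unit vector $\hat\psi_t$. Instruments with several Kraus operators per outcome are included, since the learner may ignore part of $x$. So are ancillas and corrections within a round.

Define

$$k_x=\langle\psi,K_x\psi\rangle,\qquad u_x=K_x\psi-k_x\psi .$$

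Then $u_x\perp\psi$, and the expected infidelity of the released copy is

$$\delta(\psi)=1-\sum_x|k_x|^2=\sum_x\|u_x\|^2 .$$

Let $\delta_t$ denote this function for the instrument of round $t$. The cumulative disturbance is

$$D=\sup_\psi\ \mathbb E\sum_{t\ge1}\delta_t(\psi).$$

A *profile* is a nonincreasing function $\varepsilon:\{1,2,\dots\}\to(0,1]$. A protocol *meets* it if $\mathbb E\,s(\hat\psi_t)\le\varepsilon(t)$ for all $t$ and $\psi$. A finite horizon $T$ corresponds to a profile that is constant from $T$ on, since later copies can be left untouched.

A profile is *admissible* if $\varepsilon(t)\ge\min\{1,C_0d/t\}$ for all $t$, where $C_0$ is the absolute constant fixed in Section III-C. By [6], [7], this condition is necessary apart from the value of $C_0$. The goal is to meet a given admissible profile with the least $D$.

## III. Algorithm Description

We first outline READ, and then specify its measurements and epoch lengths.

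### A. Basic Structure of READ

READ runs in epochs. Throughout an epoch it keeps a fixed reference vector $\phi$. The *residual* is $r=(I-\phi\phi^\dagger)\psi$, and its squared norm is $s=s(\phi)$. With $v=\langle\psi,\phi\rangle r$, we have

$$(1-s)\phi+v=\langle\psi,\phi\rangle\,\psi. \tag{2}$$

An epoch estimates $s$ and $v$. If the estimate of $s$ is at most $1/2$, the new reference is the normalized estimate of the left side of (2). Otherwise that vector may be too short to normalize safely, and READ calls a routine named RESET.

RESET measures $m=c_1d$ copies, each in an independent Haar-random basis. Here $c_1$ is the absolute integer constant of Lemma 1 below. If $w_1,\dots,w_m$ are the observed basis vectors, it returns a top eigenvector of $\sum_iw_iw_i^\dagger$.

### B. The Measurement Strategy

Let $\chi_1,\dots,\chi_{d-1}$ be an orthonormal basis of $\phi^\perp$. For a strength $\gamma\in(0,1]$, set

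$$A_0=\phi\phi^\dagger+\sqrt{1-\gamma}\,(I-\phi\phi^\dagger),\qquad A_i=\sqrt\gamma\,\phi\chi_i^\dagger\quad(1\le i<d).$$

**Norm readout.** Apply the instrument $\{A_i\}_{i\ge0}$, and call an outcome $i\ge1$ a click. A click has probability $\gamma s$.

**Direction readout.** Apply the instrument

$$B_z=2^{1-d}\Big(A_0+\sum_{i\ge1}\bar z_iA_i\Big),\qquad z\in\{1,\mathrm i,-1,-\mathrm i\}^{d-1},$$

and record $Z=\gamma^{-1/2}\sum_iz_i\chi_i$.

Under the uniform law on $z$, the mean of $z_i\bar z_l$ is $\mathbf 1\{i=l\}$, while $z_iz_l$ and all monomials of odd degree have mean zero. Hence $\{B_z\}$ is an instrument with the same average channel as $\{A_i\}$. Expanding $\|B_z\psi\|^2$ in the same way shows that the observed $z_i$ has mean $\langle A_0\psi,A_i\psi\rangle=\sqrt\gamma\langle\psi,\phi\rangle\langle\chi_i,\psi\rangle$. Thus

$$\mathbb EZ=v,\qquad\|Z\|^2\le d/\gamma. \tag{3}$$

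Put $\beta=1-\sqrt{1-\gamma}$, so that $\beta\le\gamma=2\beta-\beta^2$. Both readouts have disturbance

$$\delta(\psi)=1-(1-\beta s)^2-\gamma s(1-s)=\beta^2s+(\gamma-\beta^2)s^2\le\gamma^2s+\gamma s^2. \tag{4}$$

The terms of order $\gamma s$ cancel in (4). This is what makes bounded disturbance possible.

### C. The Epoch Lengths

Epoch $j\ge1$ aims at infidelity $2^{-j}$. Its deadline is

$$t_j=\min\{t:\varepsilon(t)<2^{1-j}\},$$

with $t_j=\infty$ if there is no such $t$. Because the deadlines are prescribed, we fix the lengths in advance, unlike in CEAL. For $t_j<\infty$, let

$$n_j=\Big\lceil\frac1{18}\min_{i\ge j}\Big(\frac23\Big)^{i-j}t_i\Big\rceil,\qquad N_j=18\,d\,2^j,\qquad\gamma_j=\frac{N_j}{n_j}.$$

The accuracy of the epoch depends only on $N_j$. Any time to spare is used to lower the strength $\gamma_j$.

Set $C_0=36\max\{18,c_1\}$. Admissibility gives $t_i>C_0d\,2^{i-1}$. Therefore $n_j\ge C_0d\,2^j/36\ge\max\{N_j,m\}$, and in particular $\gamma_j\le1$.

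> **Algorithm 1: READ**
>
> Start from any unit vector $\phi_0$. For $j=1,2,\dots$, as long as $t_j<\infty$, use reference $\phi_{j-1}$ and strength $\gamma_j$ as follows.
>
> 1. Apply the norm readout to $n_j$ copies. Let $\hat s$ be the number of clicks divided by $N_j$.
> 2. Apply the direction readout to $n_j$ copies. Let $\hat v$ be the average of the recorded vectors.
> 3. If $\hat s\le1/2$, set $\hat y=(1-\hat s)\phi_{j-1}+\hat v$ and $\phi_j=\hat y/\|\hat y\|$, and leave the next $m$ copies untouched.
> 4. If $\hat s>1/2$, obtain $\phi_j$ by running RESET on the next $m$ copies.
>
> In every round, report the latest $\phi_j$. If there is a last epoch, leave all later copies untouched.

## IV. Performance Analysis

We first analyze READ and then prove two lower bounds. The three theorems together establish that the least disturbance has order (1). All lemmas are proved in the Appendix.

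### A. Accuracy and Disturbance of READ

**Theorem 1.** *For every admissible profile $\varepsilon$, READ meets $\varepsilon$ and has $D\le C\,H(\varepsilon)$, where $C$ is an absolute constant.*

*Proof.* The following lemma describes one epoch. Write $s_j=s(\phi_j)$.

**Lemma 1.** *For a sufficiently large absolute constant $c_1$, the following hold conditionally on the history before epoch $j$:*

$$\Pr(\text{RESET is called})\le6s_{j-1}^2+\frac2{N_j^2},\qquad\mathbb E\,s_j^2\le\frac{s_{j-1}^2}8+\frac{161\,d^2}{N_j^2}.$$

We have $161d^2/N_j^2\le4^{-j}/2$ and $s_0\le1$. Induction gives $\mathbb Es_j^2\le4^{-j}$, and hence $\mathbb Es_j\le2^{-j}$.

Rounding up at most doubles a number that is at least one, so $n_j\le\frac19(2/3)^{i-j}t_i$ for $j\le i$. Epoch $i$ therefore ends by time

$$\sum_{j\le i}(2n_j+m)\le3\sum_{j\le i}n_j\le t_i .$$

Fix $t$, and let $J$ be the number of deadlines $t_j\le t$. At least $J$ epochs are complete at time $t$. Since $t<t_{J+1}$, we have $\varepsilon(t)\ge2^{-J}$. Thus READ meets the profile.

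By (4), the readouts of epoch $j$ cause expected disturbance at most

$$2N_j\big(\gamma_j\mathbb Es_{j-1}+\mathbb Es_{j-1}^2\big)\le72\,d\gamma_j+144\,d\,2^{-j}.$$

By Lemma 1, RESET adds at most $25m\,4^{-j}$. Summing over epochs gives

$$D\le72\,d\sum_j\gamma_j+144\,d+9m. \tag{5}$$

Put $b_i=d\,2^i/t_i$, with $b_i=0$ if $t_i=\infty$. The definition of $n_j$ gives $\gamma_j\le324\sum_{i\ge j}(3/4)^{i-j}b_i$, so $\sum_j\gamma_j\le1296\sum_ib_i$.

The definition of the deadlines gives $1/\varepsilon(t)\ge\frac14\sum_{i:t_i\le t}2^i$. Since every $t_i\ge d$,

$$H(\varepsilon)\ge\frac{d^2}4\sum_i2^i\sum_{t\ge t_i}\frac1{t^2}\ge\frac d4\sum_ib_i .$$

Also $H(\varepsilon)\ge d$, because $\varepsilon\le1$. Each term of (5) is therefore $O(H(\varepsilon))$. ∎

### B. The Cost of a First Estimate

**Theorem 2.** *Suppose that, at some time $t$, a protocol has $\mathbb E\,s(\hat\psi_t)\le1/5$ for every $\psi$. Then $D\ge d/(2\cdot10^7)$.*

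The bound does not depend on $t$, so many very weak measurements cannot evade it. The difficulty is that information is not bounded by disturbance round by round. If the posterior is concentrated near two orthogonal subspaces, the learner can distinguish them almost for free. We show that such a gain is offset by a fall in the determinant of the posterior mean state.

*Proof.* For a distribution $\pi$ on unit vectors, let $\rho_\pi=\mathbb E_\pi\psi\psi^\dagger$. Given an instrument, define

$$a_x=\mathbb E_\pi k_x,\qquad\bar q_x=\mathbb E_\pi q_x,\qquad\ell_x=\mathbb E_\pi\|(K_x-a_xI)\psi\|^2,$$

and put $\ell=\sum_x\ell_x$ and $\bar\delta=\mathbb E_\pi\delta$. Note that

$$\ell_x=\mathbb E_\pi|k_x-a_x|^2+\mathbb E_\pi\|u_x\|^2=\bar q_x-|a_x|^2. \tag{6}$$

When $\bar q_x>0$, let $\pi_x$ be the posterior after outcome $x$.

**Lemma 2.** *If $\rho_{\pi_x}\preceq\lambda\rho_\pi$, then $\mathbb E_\pi[q_x\log(q_x/\bar q_x)]\le(8+4\sqrt\lambda)\,\ell_x$.*

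*Case $d\ge672$.* Draw $\psi$ from the uniform measure $\mu$ on the sphere. We track the posterior through the potential

$$\Psi(\pi)=\mathrm{KL}(\pi\|\mu)+\tfrac12\log\det(d\rho_\pi),$$

which satisfies $\Psi(\mu)=0$.

For an instrument with $R$ outcomes, we define an *auxiliary observation*. Choose $f$ uniformly from the list of $2R$ functions $\mathrm{Re}(k_x-a_x)$ and $\mathrm{Im}(k_x-a_x)$. Reveal the choice, together with a sign $b\in\{\pm1\}$ drawn with probability $\frac12(1+bf(\psi)/2)$. This is well defined because $|f|\le2$. It is used only in the analysis and involves no copy of the state.

**Lemma 3.** *Let $\pi$ have a bounded density with respect to $\mu$.*

*(a) $\Psi(\pi)\ge\frac12\big(\sqrt{d\|\rho_\pi\|}-1\big)^2$.*

*(b) Observing the outcome of the instrument changes $\Psi$ by at most $20\ell$ in expectation.*

*(c) If $\|\rho_\pi\|\le1/168$, the expected change of $\Psi$ under the auxiliary observation is at most $(42\bar\delta-20\ell)/(8R)$.*

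Consider the following slowed-down run of the protocol. At each step, take the instrument that the protocol will use next. With probability $\eta=1/(1+8R)$, apply it and advance the protocol by one round. Otherwise make its auxiliary observation. The posterior is always conditioned on the seed and on everything revealed so far.

The protocol ignores the auxiliary observations, so the joint law of $\psi$ and its outcomes is unchanged. Almost surely, round $t$ is completed after finitely many steps. Stop at that point, or earlier if $\|\rho_\pi\|>1/168$.

Before stopping, Lemma 3 bounds the expected change of $\Psi$ in one step by

$$20\eta\ell+(1-\eta)\frac{42\bar\delta-20\ell}{8R}=42\,\eta\bar\delta .$$

The quantity $\eta\bar\delta$ is the conditional expected disturbance of that step. We sum over steps and apply Fatou's lemma, using $\Psi\ge0$. This gives $\mathbb E\,\Psi(\pi_{\rm stop})\le42D$.

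If the run is continued to the end of round $t$, the conditional fidelity of $\hat\psi_t$ is at most $\|\rho_\pi\|$. Its mean is at least $4/5$. So $\|\rho_\pi\|>1/168$ at that time with probability at least $4/5-1/168>3/4$.

On this event the stopped posterior also has $\|\rho_\pi\|>1/168$. Since $d/168\ge4$, Lemma 3(a) then gives $\Psi(\pi_{\rm stop})\ge d/1344$. Hence $D\ge d/75264$.

*Case $d<672$.* Draw $\psi$ uniformly from three real unit vectors with $\psi_1+\psi_2+\psi_3=0$. Their pairwise inner products are $-1/2$.

Fix one Kraus operator $K$. Let $k^{(i)},u^{(i)}$ be its quantities at $\psi_i$, and let $c$ be the average of the $k^{(i)}$. Applying $K-cI$ to the linear relation gives $\sum_i(k^{(i)}-c)\psi_i=-\sum_iu^{(i)}$. Taking squared norms,

$$\tfrac32\sum_i|k^{(i)}-c|^2\le3\sum_i\|u^{(i)}\|^2 .$$

Suppose that all three posterior weights are at least $1/6$. The mean minimizes squared deviation, so (6) gives $\ell_x\le3\sum_i\|u_x^{(i)}\|^2\le18\,\mathbb E_\pi\|u_x\|^2$. Also $q_x\le6\bar q_x$ on the support, so Lemma 2 applies with $\lambda=6$. One round thus raises the divergence of the posterior from the prior by at most $18\ell\le324\bar\delta$ in expectation.

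While all weights are at least $1/6$, we have $\|\rho_\pi\|\le\frac16\cdot\frac32+\frac12=\frac34$. Mean fidelity $4/5$ therefore requires that, with probability at least $1/5$, some weight fall below $1/6$ by round $t$. At that moment the divergence is at least $1/18$, by Pinsker's inequality. Stopping there, or at round $t$, gives $324D\ge1/90$. Hence $D\ge1/29160\ge d/(2\cdot10^7)$. ∎

### C. The Cost of the Deadlines

**Theorem 3.** *Every protocol that meets a profile $\varepsilon$ satisfies $H(\varepsilon)\le320D+16d$. If $\varepsilon(t)\le1/5$ for some $t$, then $D\ge c\,H(\varepsilon)$ for an absolute constant $c>0$.*

Together with Theorem 1, this shows that READ is order-optimal for every admissible profile that reaches $1/5$.

*Proof.* The second claim follows from the first and Theorem 2.

For the first, draw $\psi$ from the uniform measure $\mu$. Let $\Delta_t$ and $e_t$ be the means of $\delta_t(\psi)$ and $s(\hat\psi_t)$ under this prior. Then $\sum_t\Delta_t\le D$ and $e_t\le\varepsilon(t)$.

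Extend a real phase-invariant function $p$ from the sphere by $p(g)=p(g/\|g\|)$, and write $\nabla p=(\partial p/\partial\bar g_i)_i$. Let $p_h(\psi)$ be the probability of an outcome sequence $h$, given the seed. Define the Fisher information

$$\mathcal J_t=\mathbb E_{\rm seed}\sum_{|h|=t}\mathbb E_\mu\frac{\|\nabla p_h\|^2}{p_h},\qquad\mathcal J_0=0 .$$

**Lemma 4.** *For every $t\ge1$,*

$$\mathcal J_t\le\mathcal J_{t-1}+4\sqrt{\Delta_t\mathcal J_{t-1}}+2(d+2)\Delta_t,\qquad d-1-de_t\le\sqrt{e_t\mathcal J_t}.$$

Let $S_t=\sum_{i\le t}\sqrt{\Delta_i}$ and $D_t=\sum_{i\le t}\Delta_i$. The first inequality reads $\mathcal J_t\le(\sqrt{\mathcal J_{t-1}}+2\sqrt{\Delta_t})^2+2d\Delta_t$. By induction,

$$\mathcal J_t\le\big(2S_t+\sqrt{2dD_t}\big)^2\le8S_t^2+4dD .$$

The second inequality and $e_t\le1$ give $d/2\le\sqrt{e_t}\,(\sqrt{\mathcal J_t}+d)$. Consequently,

$$\frac{d^2}{\varepsilon(t)}\le8\mathcal J_t+8d^2\le64S_t^2+32dD+8d^2 .$$

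Divide by $t^2$ and sum over $t\ge d$. Hardy's inequality [19] states that $\sum_{t\ge1}(S_t/t)^2\le4\sum_t\Delta_t$. Also $\sum_{t\ge d}t^{-2}\le2/d$. We obtain $H(\varepsilon)\le256D+64D+16d$. ∎

## V. Conclusion

We determined the order of the least cumulative disturbance in sequential pure-state tomography with classical memory. The first rough estimate costs $\Theta(d)$. Refining it to the order-optimal accuracy at a single deadline costs only $O(d)$ more. Unbounded growth arises only when near-optimal accuracy is demanded on many time scales.

We have not optimized the constants. The exact trade-off between the disturbance and the leading constant of the error remains open, as does the corresponding problem for mixed states.

## Appendix: Proofs of the Lemmas

### A. Proof of Lemma 1

We first show that RESET returns a vector with $\mathbb Es^2\le1/48$. The argument is that of [16].

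An observed basis vector $w$ has density $d|\langle w,\psi\rangle|^2$ with respect to $\mu$. Hence $X=(d+1)ww^\dagger-I$ has mean $\psi\psi^\dagger$. For a unit vector $\xi$ and an integer $p\ge1$, Hölder's inequality gives

$$\mathbb E|\langle\xi,w\rangle|^{2p}\le d\,\mathbb E_{w\sim\mu}|\langle\xi,w\rangle|^{2p+2}=\frac{(p+1)!\,d!}{(d+p)!}\le\frac{(p+1)!}{(d+1)^p}.$$

So $\xi^\dagger X\xi$ is sub-exponential with an absolute constant. Apply Bernstein's inequality to the sample mean $\bar X$ at each point of a $1/4$-net of the sphere, of size at most $9^{2d}$. For an absolute $c'>0$, this yields

$$\Pr\big(\|\bar X-\psi\psi^\dagger\|>1/20\big)\le2\cdot9^{2d}e^{-c'm}.$$

The right side is at most $1/100$ when $c_1$ is large. Outside this event, a top eigenvector of $\bar X$ has $s\le1/10$. Thus $\mathbb Es^2\le1/50$.

Now fix an epoch, drop the index $j$, and write $s=s_{j-1}$. For independent, identically distributed, centered vectors $Y_i$, expanding the fourth power gives

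$$\mathbb E\Big\|\sum_{i\le n}Y_i\Big\|^4\le n\,\mathbb E\|Y_1\|^4+3n(n-1)\big(\mathbb E\|Y_1\|^2\big)^2 .$$

For a centered click indicator, both moments on the right are at most $\gamma$. Hence $\mathbb E(\hat s-s)^4\le4/N^2$.

For $Y=Z-v$, (3) gives $\mathbb E\|Y\|^2\le d/\gamma$ and $\|Y\|^2\le4d/\gamma$. Hence $\mathbb E\|\hat v-v\|^4\le4d^2/N^2$.

Let $y$ be the vector in (2), and define $\hat y$ as in step 3 whatever the value of $\hat s$. Since $\hat v-v\perp\phi$ and $d\ge2$,

$$\mathbb E\|\hat y-y\|^4\le\frac8{N^2}+\frac{8d^2}{N^2}\le\frac{10d^2}{N^2}.$$

If $\hat s\le1/2$, then $\|\hat y\|\ge1/2$. As $y$ is a multiple of $\psi$, the new reference then has infidelity

$$\frac{\|(I-\psi\psi^\dagger)\hat y\|^2}{\|\hat y\|^2}\le4\|\hat y-y\|^2 .$$

The remaining event has probability

$$\Pr(\hat s>1/2)\le4\,\mathbb E\hat s^2\le4s^2+\frac{4s}N\le6s^2+\frac2{N^2}.$$

RESET uses fresh copies. Therefore

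$$\mathbb Es_j^2\le\frac{160d^2}{N^2}+\frac1{48}\Big(6s^2+\frac2{N^2}\Big)\le\frac{s^2}8+\frac{161d^2}{N^2}.\qquad∎$$

### B. Proof of Lemma 2

Drop the index $x$ from $K$, $q$ and $a$, and put $L=K-aI$. From $\log\sqrt y\le\sqrt y-1$ we get $y\log y-y+1\le(\sqrt y-1)^2(1+2\sqrt y)$. Taking $y=q/\bar q$,

$$\mathbb E_\pi\Big[q\log\frac q{\bar q}\Big]\le\mathbb E_\pi\Big[(\sqrt q-\sqrt{\bar q})^2\big(1+2\sqrt{q/\bar q}\big)\Big].$$

The triangle inequality gives $|\sqrt q-|a||\le\|L\psi\|$, and (6) gives $(\sqrt{\bar q}-|a|)^2\le\ell_x$. Hence

$$(\sqrt q-\sqrt{\bar q})^2\le2\|L\psi\|^2+2\ell_x .$$

By hypothesis, $\mathbb E_\pi[\|L\psi\|^2q/\bar q]=\mathrm{tr}(L^\dagger L\rho_{\pi_x})\le\lambda\ell_x$. The Cauchy–Schwarz inequality then gives

$$\mathbb E_\pi\big[\|L\psi\|^2\sqrt{q/\bar q}\,\big]\le\sqrt\lambda\,\ell_x,\qquad\mathbb E_\pi\sqrt{q/\bar q}\le1 .$$

The total is at most $2(1+2\sqrt\lambda)\ell_x+6\ell_x$. ∎

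### C. Proof of Lemma 3

Write $\rho=\rho_\pi$. It is positive definite because $\pi$ has a density, and the same holds for every posterior below. Let $\zeta(y)=y-1-\log y$, which satisfies $\zeta(y)\ge(\sqrt y-1)^2$.

*(a)* For $A\succ0$, integrating $e^{-g^\dagger Ag}$ over $\mathbb C^d$ in polar coordinates gives $\mathbb E_\mu(\psi^\dagger A\psi)^{-d}=1/\det A$. Take $A=(d\rho)^{-1}$, so that $\mathbb E_\pi\psi^\dagger A\psi=1$. The variational formula for relative entropy and Jensen's inequality give

$$\mathrm{KL}(\pi\|\mu)\ge-d\,\mathbb E_\pi\log(\psi^\dagger A\psi)+\log\det A\ge-\log\det(d\rho).$$

Since $\mathrm{tr}(d\rho)=d$, it follows that

$$\Psi(\pi)\ge-\tfrac12\log\det(d\rho)=\tfrac12\mathrm{tr}\,\zeta(d\rho)\ge\tfrac12\zeta(d\|\rho\|).$$

*(b)* Let $P_x=\rho^{-1/2}\rho_{\pi_x}\rho^{-1/2}$ and $\lambda_x=\|P_x\|$. Since $\sum_x\bar q_xP_x=I$, the expected change of $\Psi$ equals

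$$\sum_x\Big(\mathbb E_\pi\Big[q_x\log\frac{q_x}{\bar q_x}\Big]-\frac{\bar q_x}2\,\mathrm{tr}\,\zeta(P_x)\Big).$$

By Lemma 2 and $\bar q_x\ge\ell_x$, the term for $x$ is at most

$$\ell_x\Big(8+4\sqrt{\lambda_x}-\tfrac12(\sqrt{\lambda_x}-1)^2\Big)\le20\,\ell_x .$$

*(c)* Put $\omega=\rho^{-1/2}\psi$, so that $\mathbb E_\pi\omega\omega^\dagger=I$. For a function $f$, let $\Gamma(f)=\mathbb E_\pi[f\omega\omega^\dagger]$.

Each listed $f$ has mean zero. The two signs are therefore equally likely, and the posteriors are $(1\pm f/2)\pi$. By $\log(1+y)\le y$, the expected increase of the divergence is at most $\mathbb E_\pi f^2/4$. The expected change of $\log\det\rho$ is

$$\tfrac12\log\det\big(I-\Gamma(f)^2/4\big)\le-\|\Gamma(f)\|_F^2/8 .$$

Let $\Gamma_x=\Gamma(k_x-a_x)$. The real and imaginary parts of $k_x-a_x$ give Hermitian matrices, so their squared Frobenius norms add up to $\|\Gamma_x\|_F^2$. Averaging over the $2R$ functions and using (6), the expected change of $\Psi$ is at most

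$$\frac1{8R}\Big(\ell-\frac14\sum_x\|\Gamma_x\|_F^2\Big). \tag{7}$$

The identity $(k_x-a_x)\psi=(K_x-a_xI)\psi-u_x$ gives

$$\rho^{1/2}\Gamma_x=(K_x-a_xI)\rho^{1/2}-\mathbb E_\pi[u_x\omega^\dagger].$$

The first matrix on the right has squared Frobenius norm $\ell_x$. The coordinates of $\omega$ are orthonormal in $L^2(\pi)$, so Bessel's inequality bounds the squared Frobenius norm of the second by $\mathbb E_\pi\|u_x\|^2$. Since $\|\rho\|\le1/168$,

$$\sum_x\|\Gamma_x\|_F^2\ge168\sum_x\|\rho^{1/2}\Gamma_x\|_F^2\ge168\Big(\frac\ell2-\bar\delta\Big).$$

Substituting this into (7) proves the claim. ∎

### D. Proof of Lemma 4

*Integration by parts.* Let $W$ be a smooth vector field on $\mathbb C^d\setminus\{0\}$ with $W(g)\perp g$ and $W(cg)=cW(g)$ for complex $c\ne0$. Write $\operatorname{div}W=\sum_i\partial W_i/\partial g_i$. Let $p$ be smooth, real and scale invariant.

The field $pW$ is Lipschitz. For a standard complex Gaussian $g$, integration by parts gives $\mathbb E\operatorname{div}(pW)=\mathbb E[p\langle g,W\rangle]=0$. Since $\operatorname{div}(pW)$ is scale invariant,

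$$\mathbb E_\mu\langle\nabla p,W\rangle=-\mathbb E_\mu[p\operatorname{div}W]. \tag{8}$$

For a matrix $K$, extend $k$ and $u$ by $k(g)=g^\dagger Kg/\|g\|^2$ and $u(g)=Kg-k(g)g$. On the unit sphere, $\sum_ig_i\,\partial k/\partial g_i=0$ and $\sum_iu_i\,\partial\bar k/\partial g_i=\|u\|^2$. Hence

$$\operatorname{div}u=\mathrm{tr}K-dk,\qquad\operatorname{div}(\bar ku)=\bar k(\mathrm{tr}K-dk)+\|u\|^2. \tag{9}$$

*One instrument.* Let $Q=I-\psi\psi^\dagger$. Then

$$\nabla q_x=QK_x^\dagger K_x\psi=Q(K_x-k_xI)^\dagger K_x\psi+\bar k_xu_x .$$

Both $\|K_x\psi\|$ and $|k_x|$ are at most $\sqrt{q_x}$. Therefore

$$\frac{\|\nabla q_x\|^2}{q_x}\le\big(\|(K_x-k_xI)Q\|_F+\|(K_x-k_xI)\psi\|\big)^2\le2\|K_x-k_xI\|_F^2. \tag{10}$$

Let $U=\sum_x\bar k_xu_x$. By the Cauchy–Schwarz inequality, $\|U\|^2\le\delta$. We have $\sum_x\|K_x\|_F^2=d$ and $\sum_x|k_x|^2=1-\delta$. Together with (9), these give

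$$\sum_x\|K_x-k_xI\|_F^2=d\delta-2\,\mathrm{Re}\sum_x\bar k_x(\mathrm{tr}K_x-dk_x)=(d+2)\delta-2\,\mathrm{Re}\operatorname{div}U. \tag{11}$$

*The recursion.* Each $p_h$ is a product of nonzero positive semidefinite quadratic forms, so it is positive almost everywhere. We have $p_{hx}=p_hq_x$, $\sum_xq_x=1$ and $\sum_x\nabla q_x=0$. Consequently,

$$\sum_x\frac{\|\nabla p_{hx}\|^2}{p_{hx}}=\frac{\|\nabla p_h\|^2}{p_h}+p_h\sum_x\frac{\|\nabla q_x\|^2}{q_x}.$$

By (10), (11) and (8), the $\mu$-mean of the last term is at most

$$2(d+2)\,\mathbb E_\mu[p_h\delta]+4\,\mathbb E_\mu\big[\|\nabla p_h\|\sqrt\delta\,\big].$$

Sum over $|h|=t-1$ and average over the seed. The first part becomes $2(d+2)\Delta_t$. By the Cauchy–Schwarz inequality, the second is at most $4\sqrt{\Delta_t\mathcal J_{t-1}}$. This proves the first inequality of the lemma.

*The estimation error.* For each $h$ of length $t$, take $K=\hat\psi_t\hat\psi_t^\dagger$. Then $k=1-s(\hat\psi_t)$ and $\|u\|^2=k(1-k)\le s(\hat\psi_t)$. By (8) and (9),

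$$\mathbb E_\mu[p_h(dk-1)]=\mathbb E_\mu\langle\nabla p_h,u\rangle .$$

Sum over $h$, average over the seed, and apply the Cauchy–Schwarz inequality. This gives $d(1-e_t)-1\le\sqrt{e_t\mathcal J_t}$. ∎
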